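\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{claim}[definition]{Claim}
\newtheorem{observation}[definition]{Observation}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lbin}{\ell_{bin}}

\begin{document}

\title{An Exact Characterization of Differentially Private\\ Universally Optimal Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\alpha$-differentially private mechanism is \emph{universally optimal} for a class of information consumers if each of them can post-process it into a mechanism that is optimal for her. Brenner and Nissim [FOCS 2010] proved that, for Bayesian consumers with the binary loss, a query admits such a mechanism only if its privacy constraint graph is a tree whose maximum degree $\Delta$ satisfies $\alpha(\Delta-1)\le 1$.

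We prove the converse: every such tree admits a universally optimal mechanism. The same condition is necessary and sufficient for risk-averse consumers. It remains necessary when the universal mechanism may be non-oblivious, which answers a question of Brenner and Nissim.

We then go beyond the binary loss. For oblivious mechanisms, the condition is necessary for every fixed loss function under which no two query results share a best answer. For losses that are non-decreasing in the graph distance and vanish only on the exact result, we obtain a complete classification: paths admit universal optimality for all of them, the other trees above for the binary loss alone, and the remaining graphs for none.
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Differential privacy}~\cite{DMNS06} forces the answer to a query to be random, but leaves much freedom in choosing its distribution. The best choice depends on the \emph{information consumer}, who has her own side information and her own loss function. Running a separate mechanism for each consumer weakens privacy. One would rather publish a single output and let each consumer interpret it in her own way.

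Ghosh, Roughgarden, and Sundararajan~\cite{GRS} discovered that for a count query this costs nothing: every Bayesian consumer can remap the geometric mechanism into one of her optimal mechanisms. Gupte and Sundararajan~\cite{GS} proved the same for risk-averse consumers. A mechanism with this property is called \emph{universally optimal}.

Brenner and Nissim~\cite{BN} studied other queries $f$ through the \emph{privacy constraint graph} $G_f$, which joins two results if they occur on neighboring databases. Their main result (Theorems 4.2 and 4.3 of the arXiv version) concerns Bayesian consumers with the binary loss $\lbin$. It rules out an oblivious universally optimal mechanism if $G_f$ has a cycle, or if its maximum degree $\Delta$ satisfies $\alpha(\Delta-1)>1$. This does not decide whether any graph other than a path admits one. For risk-averse consumers, and for non-oblivious universal mechanisms, their arguments use three pairwise neighboring databases with distinct results. They ask whether a non-oblivious universal mechanism can exist for other queries.

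\subsection{Our Results and Open Directions}

Call $G_f$ an \emph{$\alpha$-thin tree} if it is a tree and $\alpha(\Delta-1)\le1$. A path is $\alpha$-thin for every $\alpha$. Our first theorem frees the impossibility result from the binary loss.

\medskip\noindent{\bf Theorem~\ref{thm:necessary} {\rm (Informal)}.} {\em Fix any one loss function under which no two query results share a best answer. Unless $G_f$ is an $\alpha$-thin tree, no oblivious mechanism is universally optimal for the Bayesian consumers with this loss.}

\medskip
Our main theorem is an exact characterization.

\medskip\noindent{\bf Theorem~\ref{thm:main} {\rm (Informal)}.} {\em For the binary loss, a universally optimal mechanism exists if and only if $G_f$ is an $\alpha$-thin tree. This holds for Bayesian and for risk-averse consumers. For Bayesian consumers with any other loss that is non-decreasing in the graph distance and vanishes only at distance zero, one exists if and only if $G_f$ is a path. Both statements hold whether or not the universal mechanism must be oblivious.}

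\medskip
Exact universal optimality therefore extends beyond counting. Let $n$ voters choose among $k\ge3$ candidates, and fix an integer $t$ with $(n+1)/2<t\le n$. Consider the query that reports the winner and her number of votes if some candidate has at least $t$ votes, and ``no decision'' otherwise. Its graph consists of $k$ paths glued at a common end. For the binary loss it admits a universally optimal mechanism exactly when $\alpha\le1/(k-1)$. Writing $\alpha=e^{-\varepsilon}$, this is $\varepsilon\ge\ln(k-1)$.

We treat queries with finitely many results and, as in~\cite{GRS,GS,BN}, a consumer's benchmark is her best oblivious mechanism. For the general losses of Theorem~\ref{thm:necessary} on a thin tree, we reduce existence to the optimality of one explicit mechanism (Claim~\ref{clm:only}), but we do not list the losses for which it is optimal. We also leave open privacy metrics that are not graph distances, and losses that charge nothing for some wrong answers.

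\subsection{Related Work}

The closest work is that of Brenner and Nissim~\cite{BN}. We take from it the constraint graph, the use of consumers with small supports, and the principle that a tight privacy constraint can be derived only from tight constraints (see also Kifer and Lin~\cite{KL}). For a star, the matrix of our mechanism appears in their proof as the only possible candidate, and their degree bound is the condition that its entries be non-negative.

Our mechanism is an instance of the \emph{tight-constraints mechanism} of ElSalamouny, Chatzikokolakis, and Palamidessi~\cite{ECP}. They prove that it is optimal for the binary loss on a region of priors that they call regular. The new point here is that on a tree, after remapping, it is optimal for \emph{every} prior. The bilinear form in our proof represents the inverse of the exponential distance matrix of a tree, computed by Bapat, Lal, and Pati~\cite{BLP}. Splitting columns into extreme patterns, as in Section~\ref{sec:test}, is a standard device~\cite{KOV}.

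Fernandes, McIver, Palamidessi, and Ding~\cite{FMPD} study universal optimality under metric privacy. They extend negative results of~\cite{BN} to a wide class of losses, and show that every privacy metric admits universally optimal mechanisms for certain non-trivial losses. Our setting is restricted to graph metrics, and there we obtain a necessary and sufficient condition for all graphs and all $\alpha$. Other positive results concern linearly ordered query results: the Laplace mechanism for continuous queries~\cite{FMM}, and the geometric mechanism for monotone decision problems~\cite{SY}. Zhang~\cite{Z} quantifies the failure of universal optimality on the complete graph.

\section{Preliminaries}

Throughout, $f:\D^n\to V$ is a query onto a finite set $V$ with $|V|\ge2$, and $\alpha\in(0,1)$. We put
\[
\theta=\frac{\alpha}{1+\alpha}<\frac12 ,
\]
so that the condition $\alpha(\Delta-1)\le1$ is the same as $\theta\Delta\le1$.

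\subsection{Differential Privacy}

A mechanism $U$ assigns to each database $D\in\D^n$ a probability measure $U_D$ on a measurable space $\Omega$. Two databases are \emph{neighboring} if they differ in one record.

\begin{definition}[\cite{DMNS06}]
$U$ is \emph{$\alpha$-differentially private}, or \emph{private} for short, if $U_D(H)\ge\alpha\,U_{D'}(H)$ for all neighboring $D,D'$ and all events $H$.
\end{definition}

Any two databases are joined by a chain of neighbors, so the measures $U_D$ of a private mechanism have the same null sets. All statements about events and outputs are meant up to these null sets.

\subsection{Oblivious Mechanisms and the Constraint Graph}

\begin{definition}[\cite{BN}]
The \emph{privacy constraint graph} $G_f$ has vertex set $V$. Distinct $u,v$ are adjacent if $u=f(D)$ and $v=f(D')$ for some neighboring $D,D'$.
\end{definition}

This graph is connected. We write $d$ for its distance and $\Delta$ for its maximum degree. A mechanism is \emph{oblivious} if its output distribution depends only on $f(D)$. A private oblivious mechanism with finitely many outputs is thus a matrix $X=(x_{v,r})$ whose columns $x^r$ sum to the all-ones vector $\one$ and lie in the cone
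\[
K=\{x\in\mathbb R_{\ge0}^V:\ x_u\ge\alpha x_v\text{ whenever $u,v$ are adjacent}\}.
\]
A vector in $K$ is either zero or positive in every coordinate. For adjacent $u,v$, we say that $x$ \emph{climbs from $u$ to $v$} if $x_u=\alpha x_v$.

We often specify a mechanism only on a set of rows $W\subseteq V$. Suppose $\rho:V\to W$ fixes $W$ pointwise and maps adjacent vertices to equal or adjacent vertices. If the given rows satisfy the privacy constraints inside $W$, then giving each $v$ the row of $\rho(v)$ yields a private mechanism. We call this \emph{extension by copying}.

\subsection{Utility Models}

A \emph{loss function} is a map $\ell:V\times A\to\mathbb R_{\ge0}$, where $A$ is a finite set of answers.

\begin{definition}
A loss $\ell$ is \emph{separating} if for all $u\ne v$ no answer minimizes both $\ell(u,\cdot)$ and $\ell(v,\cdot)$. It is a \emph{distance loss} if $A=V$ and $\ell(v,r)=\lambda(d(v,r))$, where $\lambda$ is non-decreasing, $\lambda(0)=0$, and $\lambda(1)=1$.
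\end{definition}

The value $\lambda(1)=1$ only normalizes $\lambda(1)>0$. Every distance loss is separating. Examples are $d$, $d^2$, and the \emph{binary loss} $\lbin$, which charges $1$ for every wrong answer.

The \emph{risk} of $X$ at $v$ is $R_v(X)=\sum_{r\in A}x_{v,r}\ell(v,r)$. A consumer's \emph{optimal} mechanisms are those that minimize her objective among the private oblivious mechanisms with outputs in $A$.

\paragraph{Bayesian Model~\cite{GRS}.} The consumer has a prior $p$ on $V$, and her objective is the expected loss $\sum_vp_vR_v(X)$. For $q,x\in\mathbb R^V_{\ge0}$ we write
\[
\ell_r(q)=\sum_vq_v\,\ell(v,r),\qquad L(q)=\min_{r\in A}\ell_r(q),\qquad L_p(x)=L(px),
\]
where $px$ is the coordinatewise product. The expected loss of $X$ is then $\sum_r\ell_r(px^r)$.

\paragraph{Risk-Averse Model~\cite{GS}.} The consumer has a non-empty set $S\subseteq V$, and her objective is $\max_{v\in S}R_v(X)$. A \emph{weighted} risk-averse consumer also has weights $\kappa_v>0$, and her objective is $\max_{v\in S}\kappa_vR_v(X)$. She is simply a risk-averse consumer with loss $\kappa_v\ell(v,r)$.

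\subsection{Remapping and Universal Mechanisms}

A \emph{remapping} $T$ is a randomized map (a Markov kernel) applied to the output of a mechanism, and the result is said to be \emph{derivable} from that mechanism. Thus $X$ is derivable from $U$ through $T$ if
\[
x_{f(D),r}=\int T(r\mid\omega)\,dU_D(\omega)\qquad\text{for all $D$ and $r$.}
\]
If $z^1,\dots,z^k\in K$ sum to $\one$, they are the columns of a private mechanism. Its best remapping for the prior $p$ has expected loss $\sum_jL_p(z^j)$.

\begin{definition}
A private mechanism $U$ \emph{serves} a consumer if one of her optimal mechanisms is derivable from $U$. It is \emph{universally optimal} for a class of consumers if it serves all of them.
\end{definition}

We do not assume that $U$ is oblivious, although the mechanisms derived from it are. This is the setting of the question in~\cite{BN}. Apart from the minimax theorem, we use only one earlier result. It is stated in~\cite{GRS} for a count query, but the set of private oblivious mechanisms depends on $f$ only through $G_f$.

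\begin{theorem}[\cite{GRS}]\label{thm:grs}
Let $G_f$ be the path $0,1,\dots,N$, let $A=V$, and let $\ell(i,r)$ be a non-decreasing function of $|i-r|$ for each $i$. The mechanism that outputs $f(D)+Z$, where $\Pr[Z=j]=\frac{1-\alpha}{1+\alpha}\alpha^{|j|}$ for $j\in\mathbb Z$, serves every Bayesian consumer with loss $\ell$.
\end{theorem}

\section{Impossibility of Universally Optimal Mechanisms Outside Thin Trees}

\begin{theorem}\label{thm:necessary}
Let $\ell$ be a separating loss. Let $U$ be universally optimal for one of the following classes of consumers with loss $\ell$: the Bayesian ones, the weighted risk-averse ones, or, if $\ell=\lbin$, the risk-averse ones. Assume that $U$ is oblivious or that $\ell$ is a distance loss. Then $G_f$ is an $\alpha$-thin tree.
\end{theorem}

We first present Bayesian consumers supported on two or three vertices. If $U$ serves them, then each output of $U$ orients the edges of $G_f$, and these orientations rule out cycles and large degrees. Finally we pass to the risk-averse model. A separating loss $\ell$ is fixed throughout the section.

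\subsection{The Basic Consumers}\label{sec:test}

Let $u\ne v$. The function $t\mapsto\min_r[t\ell(u,r)+(1-t)\ell(v,r)]$ is concave and piecewise linear on $[0,1]$. If it were affine, an answer attaining the minimum at $t=1/2$ would attain it at both ends, contrary to separation. So it has a breakpoint $t_0\in(0,1)$, where the minimum is attained by two answers $r,r'$ with different slopes.

The \emph{$\{u,v\}$-consumer} is the Bayesian consumer with $p_u=t_0$ and $p_v=1-t_0$. For $\lbin$ we have $t_0=1/2$. For her prior, $L_p(x)$ depends only on $(x_u,x_v)$, and we denote it by $\psi(x_u,x_v)$. We have
\begin{equation}\label{eq:kink}
\psi(s,t)+\psi(t,s)<(s+t)\,\psi(1,1)\qquad\text{for all positive } s\ne t .
\end{equation}
Indeed, $\ell_r(px)-\ell_{r'}(px)$ is a non-zero linear function of $(x_u,x_v)$ that vanishes at $(1,1)$, so it does not vanish at $(s,t)$. Hence one of $r,r'$ is not a best answer at $(s,t)$. The losses of that answer at $(s,t)$ and at $(t,s)$ add up to the right-hand side, which proves~(\ref{eq:kink}).

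\begin{observation}\label{obs:edge}
Let $u,v$ be adjacent. In every optimal mechanism of the $\{u,v\}$-consumer, each column climbs from $u$ to $v$ or from $v$ to $u$.
\end{observation}

\begin{proof}
For a private $X$, write $(x_{u,r},x_{v,r})=s_r(1,\alpha)+t_r(\alpha,1)$, where
\[
s_r=\frac{x_{u,r}-\alpha x_{v,r}}{1-\alpha^2}\ge0,\qquad t_r=\frac{x_{v,r}-\alpha x_{u,r}}{1-\alpha^2}\ge0 .
\]
Then $\sum_rs_r=\sum_rt_r=1/(1+\alpha)$, so the expected loss is at least $(\psi(1,\alpha)+\psi(\alpha,1))/(1+\alpha)$. The two columns $(1,\alpha)/(1+\alpha)$ and $(\alpha,1)/(1+\alpha)$ attain this bound, when extended by copying row $u$ to all the remaining vertices.

Now let $X$ be optimal, and suppose $s_r,t_r>0$. Then $r$ is a best answer at both $(1,\alpha)$ and $(\alpha,1)$. Hence $\psi(1,\alpha)+\psi(\alpha,1)=(1+\alpha)\ell_r(p)\ge(1+\alpha)\psi(1,1)$, contradicting~(\ref{eq:kink}).
\end{proof}

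\begin{observation}\label{obs:path}
Let $a,c$ be distinct non-adjacent neighbors of $b$. In every optimal mechanism of the $\{a,c\}$-consumer, each column climbs from $a$ to $b$ or from $c$ to $b$.
\end{observation}

\begin{proof}
In the coordinates $(a,b,c)$, let
\[
z^0=(\alpha,1,\alpha),\quad z^a=(\alpha^{-1},1,\alpha),\quad z^c=(\alpha,1,\alpha^{-1}),\quad z^{ac}=(\alpha^{-1},1,\alpha^{-1}).
\]
For a non-zero column $x$ of a private $X$, define $\sigma,\tau\in[0,1]$ by $x_a/x_b=(1-\sigma)\alpha+\sigma/\alpha$ and $x_c/x_b=(1-\tau)\alpha+\tau/\alpha$. Then
\[
(x_a,x_b,x_c)=x_b\big[(1-\sigma)(1-\tau)z^0+\sigma(1-\tau)z^a+(1-\sigma)\tau z^c+\sigma\tau z^{ac}\big].
\]
Summing over the columns gives $(1,1,1)=m_0z^0+m_az^a+m_cz^c+mz^{ac}$ with non-negative coefficients. These three equations imply $m_a=m_c=\theta-m$ and $m_0=1-2\theta+m$. So the expected loss of $X$ is at least
\begin{multline*}
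(1-2\theta)\psi(\alpha,\alpha)+\theta\psi(\alpha^{-1},\alpha)+\theta\psi(\alpha,\alpha^{-1})\\
+m\big[(\alpha+\alpha^{-1})\psi(1,1)-\psi(\alpha^{-1},\alpha)-\psi(\alpha,\alpha^{-1})\big].
\end{multline*}
The bracket is positive by~(\ref{eq:kink}). The first line is attained by the columns $(1-2\theta)z^0$, $\theta z^a$, $\theta z^c$. We extend them by copying row $b$ to all the remaining vertices, which is allowed because $a$ and $c$ are not adjacent. Hence an optimal $X$ has $m=0$, and each of its non-zero columns has $\sigma=0$ or $\tau=0$.
\end{proof}

If $\ell$ is a distance loss and $C$ is a triangle of $G_f$, the \emph{$C$-consumer} is the Bayesian consumer with the uniform prior on $C$. The next computation is essentially that of~\cite[Observation 3.1]{BN}.

\begin{observation}\label{obs:triangle}
In every optimal mechanism $X$ of the $C$-consumer, the columns outside $C$ are zero, and $x_{v,v}=\frac1{1+2\alpha}$ and $x_{u,v}=\frac\alpha{1+2\alpha}$ for distinct $u,v\in C$.
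\end{observation}

\begin{proof}
Let $t=\sum_{v\in C}x_{v,v}$. The expected loss is at least $1-t/3$, and privacy gives
\[
3\ \ge\ \sum_{u,v\in C}x_{u,v}\ \ge\ (1+2\alpha)\,t .
\]
The stated matrix, extended by copying one of its rows, has expected loss $1-1/(1+2\alpha)$. So both inequalities are equalities for an optimal $X$. The first makes the columns outside $C$ zero, and the second gives $x_{u,v}=\alpha x_{v,v}$. Row $v$ now reads $x_{v,v}+\alpha(t-x_{v,v})=1$, which gives $x_{v,v}=1/(1+2\alpha)$.
\end{proof}

The \emph{basic consumers} are the $\{u,v\}$-consumers with $d(u,v)\in\{1,2\}$ together with, if $\ell$ is a distance loss, the $C$-consumers.

\subsection{Orienting the Constraint Graph}

Let $U$ be a private mechanism. For each edge $\{u,v\}$, fix neighboring databases $D_{uv},D_{vu}$ with $f(D_{uv})=u$ and $f(D_{vu})=v$. Let $g_{uv}$ be the density of $U_{D_{uv}}$ with respect to $U_{D_{vu}}$. It takes values in $[\alpha,1/\alpha]$, and $g_{vu}=1/g_{uv}$. Define
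\[
E_{uv}=\{\omega\in\Omega:\ g_{uv}(\omega)=\alpha\}.
\]
The events $E_{uv}$ and $E_{vu}$ are disjoint. We say that an output in $E_{uv}$ \emph{orients} the edge from $u$ to $v$.

Call an event $H$ \emph{oblivious} if $U_D(H)$ depends only on $v=f(D)$, and then denote this probability by $\mu_v(H)$. Oblivious events are closed under complements, disjoint unions, and differences of nested events. By the definition of $E_{uv}$,
\begin{equation}\label{eq:scale}
\mu_u(H)=\alpha\,\mu_v(H)\qquad\text{for every oblivious }H\subseteq E_{uv}.
\end{equation}

\begin{claim}\label{clm:inherit}
Let $X$ be derivable from $U$ through $T$. If $x^r$ climbs from $u$ to $v$, then $T(r\mid\cdot)=0$ outside $E_{uv}$.
\end{claim}

\begin{proof}
We have $0=x_{u,r}-\alpha x_{v,r}=\int T(r\mid\omega)\,(g_{uv}(\omega)-\alpha)\,dU_{D_{vu}}(\omega)$, and the integrand is non-negative.
\end{proof}

\begin{claim}\label{clm:orient}
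Suppose that $U$ serves the basic consumers.
\begin{enumerate}
\item For each edge $\{u,v\}$, the events $E_{uv},E_{vu}$ are oblivious and partition $\Omega$, and $\mu_u(E_{uv})=\theta$.
\item If $a,c$ are distinct non-adjacent neighbors of $b$, then $E_{ba}$ and $E_{bc}$ are disjoint.
\end{enumerate}
\end{claim}

\begin{proof}
For Part 1, let $T$ derive an optimal mechanism $X$ of the $\{u,v\}$-consumer. Let $B$ be the set of answers whose columns climb from $u$ to $v$. By Observation~\ref{obs:edge} and Claim~\ref{clm:inherit}, $T(B\mid\cdot)$ vanishes outside $E_{uv}$ and $T(A\setminus B\mid\cdot)$ vanishes outside $E_{vu}$. These two functions sum to $1$. So the two events partition $\Omega$, and $T(B\mid\cdot)$ is the indicator of $E_{uv}$. Thus $U_D(E_{uv})=\sum_{r\in B}x_{f(D),r}$, and both events are oblivious. With $t=\mu_u(E_{uv})$, Equation~(\ref{eq:scale}) gives
\[
1=\mu_v(E_{uv})+\mu_v(E_{vu})=t/\alpha+\alpha(1-t),
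\]
and so $t=\theta$.

For Part 2, let $T$ derive an optimal mechanism of the $\{a,c\}$-consumer. By Observation~\ref{obs:path} and Claim~\ref{clm:inherit}, every $T(r\mid\cdot)$ vanishes outside $E_{ab}\cup E_{cb}$. Hence this union is $\Omega$. Its complement is $E_{ba}\cap E_{bc}$.
\end{proof}

\subsection{Impossibility When $G_f$ Has a Cycle or a Large Degree}

\begin{claim}\label{clm:tree}
Suppose that $U$ serves the basic consumers, and that $U$ is oblivious or $\ell$ is a distance loss. Then $G_f$ is an $\alpha$-thin tree.
\end{claim}

\begin{proof}
\emph{Triangles.} Suppose $C=\{a,b,c\}$ is a triangle. If $U$ is oblivious, then $g_{ab}\,g_{bc}\,g_{ca}=1$. By Claim~\ref{clm:orient} each factor is $\alpha$ or $1/\alpha$, so the product is an odd power of $\alpha$, a contradiction.

If $\ell$ is a distance loss, let $T$ derive an optimal mechanism of the $C$-consumer. Consider the disjoint events
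\[
F_a=E_{ba}\cap E_{ca},\qquad F_b=E_{ab}\cap E_{cb},\qquad F_c=E_{ac}\cap E_{bc}.
\]
By Observation~\ref{obs:triangle} and Claim~\ref{clm:inherit}, $T$ only gives answers $v\in C$, and $T(v\mid\cdot)$ vanishes outside $F_v$. So the three events partition $\Omega$, and $T(v\mid\cdot)$ is the indicator of $F_v$. In particular, $F_b$ is oblivious and $\mu_a(F_b)=\alpha/(1+2\alpha)$. Therefore $H=E_{ab}\setminus F_b$ is oblivious, and
\[
\mu_a(H)=\frac{\alpha}{1+\alpha}-\frac{\alpha}{1+2\alpha}>0 .
\]
The event $H$ misses $F_a$ and $F_b$, so it lies in $F_c$. Hence $H\subseteq E_{ab}\cap E_{bc}\cap E_{ac}$. Equation~(\ref{eq:scale}) gives both $\mu_a(H)=\alpha\mu_b(H)=\alpha^2\mu_c(H)$ and $\mu_a(H)=\alpha\mu_c(H)$. Thus $\mu_a(H)=0$, a contradiction.

As $G_f$ has no triangle, the neighbors of any vertex $b$ are pairwise non-adjacent. By Claim~\ref{clm:orient}, the events $E_{bu}$, for $u$ adjacent to $b$, are pairwise disjoint. In other words, every output orients at most one edge out of each vertex.

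\emph{Longer cycles.} A cycle has as many edges as vertices. So every output must orient exactly one edge of the cycle out of each of its vertices. For consecutive vertices $a,b,c$ of the cycle this gives $1=\mu_b(E_{ba})+\mu_b(E_{bc})=2\theta<1$. Hence there is no cycle, and $G_f$ is a tree.

\emph{Degrees.} For each vertex $b$, summing $\mu_b(E_{bu})=\theta$ over its neighbors $u$ gives $\theta\deg(b)\le1$.
\end{proof}

\subsection{Generalizing the Impossibility Result to Risk-Averse Consumers}

\begin{claim}\label{clm:risk}
\leavevmode
\begin{enumerate}
\item If $U$ serves the weighted risk-averse consumers with loss $\ell$, then it serves the basic consumers. If moreover $\ell$ is a distance loss, it serves all Bayesian consumers with loss $\ell$.
\item If $\ell=\lbin$ and $U$ serves the risk-averse consumers with this loss, then it serves the basic consumers.
\end{enumerate}
\end{claim}

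\begin{proof}
Let $p$ be a prior with support $S$, and assume that $|S|=2$ or that $\ell$ is a distance loss. Let $X$ be optimal for $p$.

Suppose first that $R_v(X)>0$ for all $v\in S$. Consider the consumer with set $S$ and weights $\kappa_v=1/R_v(X)$. Her objective at $X$ is $1$, so each of her optimal mechanisms $Y$ has $R_v(Y)\le R_v(X)$ on $S$. Such a $Y$ is optimal for $p$, and one of them is derivable from $U$.

Suppose instead that $R_u(X)=0$ for some $u\in S$. Non-zero columns are positive, so $X$ uses only answers $r$ with $\ell(u,r)=0$. If $\ell$ is a distance loss, $X$ is constant. If $S=\{u,v\}$, always giving the one among these answers that is best for $v$ is no worse than $X$. In both cases a constant mechanism is optimal, and it is derivable from any $U$. This proves Part 1.

For Part 2, it suffices that each basic consumer have an optimal $X$ whose risk is constant and positive on $S$, since the weights above are then equal. The mechanisms in Section~\ref{sec:test} have this property. For an edge the risk is $\theta$, and for a triangle it is $2\alpha/(1+2\alpha)$. For $a,c$ at distance two, answer $a$ on $z^a$, answer $c$ on $z^c$, and toss a fair coin between them on $z^0$. The risk is then $\alpha/2$ at both $a$ and $c$.
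\end{proof}

Claims~\ref{clm:tree} and~\ref{clm:risk} together prove Theorem~\ref{thm:necessary}.

\section{An Exact Characterization of Universal Optimality}

\begin{definition}[Tree Mechanism]
Let $G_f$ be an $\alpha$-thin tree. For $s\in V$, let $\phi^s\in K$ be the vector with $\phi^s_v=\alpha^{d(v,s)}$, and let $\gamma_s=1-\theta\deg(s)\ge0$. The \emph{tree mechanism} $\Gamma$ is the matrix with columns $\gamma_s\phi^s$, $s\in V$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix a query $f$, a privacy parameter $\alpha\in(0,1)$, and a distance loss $\ell$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some mechanism, oblivious or not, is universally optimal for the Bayesian consumers with loss $\ell$.
\item[(b)] Some mechanism, oblivious or not, is universally optimal for the weighted risk-averse consumers with loss $\ell$.
\item[(c)] Either $G_f$ is a path, or $G_f$ is an $\alpha$-thin tree and $\ell=\lbin$.
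\end{enumerate}
For $\ell=\lbin$, the word ``weighted'' may be dropped from (b). When the conditions hold, $\Gamma$ is universally optimal for each of these classes. It is derivable from every mechanism $U$ that is universally optimal for one of them, and if $U$ is oblivious then $U$ is also derivable from $\Gamma$.
\end{theorem}

\paragraph{Outline of this Section.} We first prove that $\Gamma$ is universally optimal for the binary loss. Next we show that if any mechanism is universally optimal, then so is $\Gamma$. Last, for every other distance loss and every thin tree that is not a path, we find a consumer whom $\Gamma$ fails to serve.

\subsection{The Basic Case: Binary Loss on a Thin Tree}

Let $G_f$ be a tree, and choose a root $r$. For $x,y\in\mathbb R^V$ define the symmetric bilinear form
\[
Q(x,y)=x_ry_r+\frac1{1-\alpha^2}\sum_{(u,v)}(x_v-\alpha x_u)(y_v-\alpha y_u),
\]
where the sum is over the edges, with $u$ the endpoint nearer to $r$.

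\begin{observation}\label{obs:form}
The form $Q$ does not depend on the root. For every $s\in V$,
\begin{align}
Q(x,y)&\ge x_sy_s&&\text{for all }x,y\in K,\label{eq:Qpos}\\
Q(\phi^s,y)&=y_s&&\text{for all }y\in\mathbb R^V,\label{eq:Qphi}\\
Q(e_s,\one)&=1-\theta\deg(s),&&\text{where $e_s$ is the unit vector at $s$.}\label{eq:Qone}
\end{align}
\end{observation}

\begin{proof}
Moving the root from $u$ to a neighbor $v$ affects only the root term and the term of the edge $\{u,v\}$. Their sum is
\[
x_uy_u+\frac{(x_v-\alpha x_u)(y_v-\alpha y_u)}{1-\alpha^2}=\frac{x_uy_u+x_vy_v-\alpha(x_uy_v+x_vy_u)}{1-\alpha^2},
\]
which is symmetric in $u$ and $v$. So we may take $s$ as the root. For $x,y\in K$, both factors of each edge term are non-negative, which gives~(\ref{eq:Qpos}). For $x=\phi^s$ all edge terms vanish, which gives~(\ref{eq:Qphi}). For $x=e_s$ and $y=\one$, each edge at $s$ contributes $-\alpha(1-\alpha)/(1-\alpha^2)=-\theta$ and the other edges contribute zero, which gives~(\ref{eq:Qone}).
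\end{proof}

\begin{claim}\label{clm:binary}
If $G_f$ is an $\alpha$-thin tree, then $\Gamma$ is a private mechanism that serves every Bayesian consumer with loss $\lbin$. The optimal expected loss for the prior $p$ is
\[
1-\sum_{s\in V}\gamma_s\max_{r\in V}\,p_r\,\alpha^{d(r,s)} .
\]
\end{claim}

\begin{proof}
By~(\ref{eq:Qone}), $Q(y,\one)=\sum_s\gamma_sy_s$ for every $y$. Taking $y=\phi^v$ and using~(\ref{eq:Qphi}), we see that row $v$ of $\Gamma$ sums to $1$. The columns lie in $K$, so $\Gamma$ is a private mechanism.

Let $h_s=\max_rp_r\alpha^{d(r,s)}$. Remap each output $s$ of $\Gamma$ to an $r$ attaining this maximum. The answer is then correct with probability $\sum_s\gamma_sh_s$.

The vector $h$ is the coordinatewise maximum of the vectors $p_r\phi^r\in K$. Hence $h\in K$ and $h\ge p$. By~(\ref{eq:Qpos}), any private oblivious $X$ is correct with probability
\[
\sum_rp_rx_{r,r}\ \le\ \sum_rh_rx_{r,r}\ \le\ \sum_rQ(h,x^r)\ =\ Q(h,\one)\ =\ \sum_s\gamma_sh_s .\qedhere
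\]
\end{proof}

The classical least-favorable-prior argument carries this over to risk-averse consumers.

\begin{claim}\label{clm:minimax}
If $\Gamma$ serves all Bayesian consumers with a loss $\ell$, then it serves all weighted risk-averse consumers with loss $\ell$.
\end{claim}

\begin{proof}
Let $\pi$ range over distributions on $S$, let $T$ range over remappings of $\Gamma$ into $A$, and let $X$ range over private oblivious mechanisms with outputs in $A$. Then
\begin{align*}
\min_T\max_{v\in S}\kappa_vR_v(\Gamma T)&=\max_\pi\min_T\sum_{v\in S}\pi_v\kappa_vR_v(\Gamma T)\\
&=\max_\pi\min_X\sum_{v\in S}\pi_v\kappa_vR_v(X)\ \le\ \min_X\max_{v\in S}\kappa_vR_v(X).
\end{align*}
The first equality is the minimax theorem for a bilinear function on a product of polytopes. The second is the hypothesis, applied to the prior proportional to $\pi_v\kappa_v$.
\end{proof}

\subsection{The Tree Mechanism Is the Only Candidate}

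\begin{claim}\label{clm:only}
Let $G_f$ be an $\alpha$-thin tree, and let $U$ serve the basic consumers of some separating loss.
\begin{enumerate}
\item $\Gamma$ is derivable from $U$.
\item If $U$ is oblivious, then $U$ is derivable from $\Gamma$.
\item Whether or not $U$ is oblivious, $\Gamma$ serves every Bayesian consumer that $U$ serves.
\end{enumerate}
\end{claim}

\begin{proof}
By Claim~\ref{clm:orient}, each output orients all $|V|-1$ edges, with at most one edge out of each vertex. So exactly one vertex, the \emph{sink}, has no outgoing edge. A walk along outgoing edges never repeats a vertex of the tree, so it ends at the sink. Hence all edges are oriented toward the sink.

Let $\Omega_s$ be the event that the sink is $s$. It is the complement of the disjoint union of the events $E_{su}$, so it is oblivious and $\mu_s(\Omega_s)=\gamma_s$. Applying~(\ref{eq:scale}) along the path from $v$ to $s$ gives $\mu_v(\Omega_s)=\gamma_s\alpha^{d(v,s)}$. So reporting the sink yields $\Gamma$, which proves Part 1.

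If $U$ is oblivious, write $U_v$ for its output distribution on result $v$. Multiplying densities along the same path shows that $U_v=\alpha^{d(v,s)}U_s$ on $\Omega_s$. We therefore recover $U$ by replacing each output $s$ of $\Gamma$ with a sample from $U_s$ conditioned on $\Omega_s$. This proves Part 2.

For Part 3, let $X$ be optimal for a Bayesian consumer and derivable from $U$ through $T$. For each $s$ with $\gamma_s>0$, choose an answer $r(s)$ such that $T(r(s)\mid\cdot)>0$ on a non-null part of $\Omega_s$. Let $Y$ be $\Gamma$ remapped by $s\mapsto r(s)$.

Column $r(s)$ of $X$ is non-zero, so every zero column of $X$ is also zero in $Y$. Suppose column $r(s)$ of $X$ climbs from $u$ to $v$. By Claim~\ref{clm:inherit}, $\Omega_s\cap E_{uv}$ is non-null. So $v$ is nearer to $s$ than $u$ is, and $\phi^s$ climbs from $u$ to $v$ as well. Since column $r$ of $Y$ is the sum of the vectors $\gamma_s\phi^s$ with $r(s)=r$, every privacy or non-negativity constraint that is tight for $X$ is tight for $Y$.

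It follows that $X+\eta(X-Y)$ is a private mechanism for small $\eta>0$. The expected loss is linear and $X$ minimizes it. Hence the expected loss of $Y$ is at most that of $X$, and $Y$ is optimal.
\end{proof}

\subsection{Impossibility for Non-Binary Distance Losses When $\Delta\ge3$}

\begin{claim}\label{clm:nonbinary}
Let $G_f$ be an $\alpha$-thin tree that is not a path, and let $\ell\ne\lbin$ be a distance loss. Then $\Gamma$ fails to serve some Bayesian consumer with loss $\ell$.
\end{claim}

\begin{proof}
Since $\ell\ne\lbin$, there is an integer $k\ge1$, smaller than the diameter of $G_f$, such that
\[
\lambda(1)=\dots=\lambda(k)=1\qquad\text{and}\qquad\Lambda:=\lambda(k+1)>1 .
\]
The ends of a longest path of $G_f$ are leaves. As $G_f$ is not a path, some inner vertex $b$ of this path has a neighbor $c$ off it. Choose a subpath of length $k+1$ that has $b$ as an inner vertex. Name its ends $u,w$ so that $d(u,b)\le d(w,b)$, and let $a$ be the neighbor of $b$ toward $u$. Let $W$ be the subtree formed by this subpath and $c$.

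Put $\beta=\alpha^{-2}>1$. For a vector $q$ on $W$, obtain $q^{(1)}$ by multiplying by $\beta$ the coordinates on the path from $a$ to $u$. Obtain $q^{(2)}$ by multiplying coordinate $c$ by $\beta$, and $q^{(12)}$ by doing both. Then
\begin{equation}\label{eq:swap}
q^{(1)}+q^{(2)}=q+q^{(12)} .
\end{equation}

\emph{The consumer.} We find $q\ge0$ such that $w$ is a best answer at $q^{(1)}$ and at $q^{(2)}$, but not at $q^{(12)}$. Below, $\eta>0$ is sufficiently small, and all unlisted coordinates of $q$ are zero.

Suppose first that $d(u,b)=1$. Then $d(w,b)=k$ and $d(w,u)=d(w,c)=k+1$. Take
\[
q_b=1,\qquad q_u=q_c=\eta,\qquad q_w=1+\eta(1+\beta)(\Lambda-1).
\]
At $q^{(1)}$ and at $q^{(2)}$, the answers $w$ and $b$ both have loss $1+\eta(1+\beta)\Lambda$. Every other answer is wrong on both $b$ and $w$, so its loss is at least $2$. Also $\ell_w(q^{(12)})-\ell_b(q^{(12)})=\eta(\beta-1)(\Lambda-1)>0$.

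Suppose next that $d(u,b)\ge2$. Then also $d(w,b)\ge2$, so $d(w,c)\le k$ and $d(u,c)\le k$. Take
\[
q_c=1,\qquad q_u=\eta,\qquad q_w=\beta+\eta(\Lambda-1).
\]
At $q^{(1)}$, the answer $w$ has loss $1+\beta\eta\Lambda$, and every other answer has loss at least $\beta$. At $q^{(2)}$, the answers $w$ and $c$ both have loss $\beta+\eta\Lambda$, and every other answer has loss at least $2\beta$. Also $\ell_w(q^{(12)})-\ell_c(q^{(12)})=\eta(\beta-1)(\Lambda-1)>0$.

In both cases, (\ref{eq:swap}) gives
\begin{equation}\label{eq:gain}
L(q)+L(q^{(12)})\ <\ \ell_w(q)+\ell_w(q^{(12)})\ =\ L(q^{(1)})+L(q^{(2)}).
\end{equation}
Our consumer's prior $p$ is proportional to $q_v/\phi^b_v$ on $W$, and is zero elsewhere.

\emph{Her loss under $\Gamma$.} Let $\rho(v)$ be the vertex of $W$ nearest to $v$. From here on, vectors are restricted to $W$. Column $s$ of $\Gamma$ is then a non-negative multiple of $\phi^{\rho(s)}$. Collecting these multiples gives coefficients $\gamma'_s\ge0$ with
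\begin{equation}\label{eq:list}
\sum_{s\in W}\gamma'_s\phi^s=\one ,
\end{equation}
and the best remapping of $\Gamma$ has expected loss $\sum_{s\in W}\gamma'_sL_p(\phi^s)$. Let $Q_W$ be the form of the tree $W$, and apply $Q_W(\cdot,e_s)$ to~(\ref{eq:list}). Observation~\ref{obs:form} gives $\gamma'_s=1-\theta\deg_W(s)$. The vertices $a$ and $c$ have degree at most $2$ in $W$, so $\gamma'_a,\gamma'_c\ge\delta:=1-2\theta>0$.

\emph{A better mechanism.} We have $\phi^a=\alpha(\phi^b)^{(1)}$ and $\phi^c=\alpha(\phi^b)^{(2)}$. Let $y=(\phi^b)^{(12)}$. Its ratio across each edge of $W$ is $\alpha$ or $1/\alpha$, so it satisfies the privacy constraints inside $W$. Since $p\phi^b$ is a positive multiple of $q$, (\ref{eq:swap}) and~(\ref{eq:gain}) give
\[
\phi^a+\phi^c=\alpha\phi^b+\alpha y,\qquad L_p(\phi^a)+L_p(\phi^c)>L_p(\alpha\phi^b)+L_p(\alpha y).
\]
In~(\ref{eq:list}), decrease $\gamma'_a$ and $\gamma'_c$ by $\delta$, and add the columns $\delta\alpha\phi^b$ and $\delta\alpha y$. The columns still sum to $\one$. Extending by copying along $\rho$ gives a private mechanism whose best remapping has strictly smaller expected loss than every remapping of $\Gamma$.
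\end{proof}

\subsection{Completing the Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (c). If $\ell=\lbin$, then $\Gamma$ serves all Bayesian consumers with loss $\ell$ by Claim~\ref{clm:binary}. If $G_f$ is a path, it does so by Theorem~\ref{thm:grs} and Part 3 of Claim~\ref{clm:only}. By Claim~\ref{clm:minimax}, $\Gamma$ also serves the risk-averse consumers, with or without weights. So (a) and (b) hold, with $\Gamma$ as the mechanism.

Part 1 of Claim~\ref{clm:risk} shows that (b) implies (a). Assume (a). By Theorem~\ref{thm:necessary}, $G_f$ is an $\alpha$-thin tree. By Part 3 of Claim~\ref{clm:only}, $\Gamma$ serves all Bayesian consumers with loss $\ell$. Claim~\ref{clm:nonbinary} now gives (c). For $\ell=\lbin$, the unweighted form of (b) implies (c) directly by Theorem~\ref{thm:necessary}.

Finally, a mechanism that is universally optimal for any of these classes serves the basic consumers, either by definition or by Claim~\ref{clm:risk}. The statements on derivability are then Parts 1 and 2 of Claim~\ref{clm:only}.
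\end{proof}

The consumers of~\cite{GRS,GS} may also differ in their loss functions. Call a loss with $A=V$ \emph{monotone} if $\ell(v,r)$ is a non-decreasing function of $d(v,r)$ for each $v$. For Bayesian consumers, oblivious mechanisms and $\alpha>1/2$, the following is known from~\cite{BN,GRS}. We obtain it without these three restrictions.

\begin{corollary}
For every $\alpha\in(0,1)$, in either utility model, a mechanism that is universally optimal for all consumers with monotone losses exists if and only if $G_f$ is a path.
\end{corollary}

\begin{proof}
The losses $\kappa_v\,d(v,r)$ are monotone. So such a mechanism satisfies (a) or (b) of Theorem~\ref{thm:main} for $\ell=d$, and (c) follows. A tree on which $d=\lbin$ is a single edge, so $G_f$ is a path in both alternatives of (c). Conversely, on a path $\Gamma$ serves all these consumers by Theorem~\ref{thm:grs}, Part 3 of Claim~\ref{clm:only}, and Claim~\ref{clm:minimax}.
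\end{proof}

\begin{thebibliography}{99}

\bibitem{BLP} R.~B. Bapat, A.~K. Lal, and S.~Pati. A $q$-analogue of the distance matrix of a tree. \emph{Linear Algebra and its Applications}, 416, 2006.

\bibitem{BN} H.~Brenner and K.~Nissim. Impossibility of differentially private universally optimal mechanisms. In \emph{FOCS}, pages 71--80, 2010. arXiv:1008.0256. Journal version: \emph{SIAM J. Comput.}, 43(5):1513--1540, 2014.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{ECP} E.~ElSalamouny, K.~Chatzikokolakis, and C.~Palamidessi. A differentially private mechanism of optimal utility for a region of priors. In \emph{POST}, 2013.

\bibitem{FMM} N.~Fernandes, A.~McIver, and C.~Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. In \emph{LICS}, 2021. arXiv:2105.07176.

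\bibitem{FMPD} N.~Fernandes, A.~McIver, C.~Palamidessi, and M.~Ding. Universal optimality and robust utility bounds for metric differential privacy. In \emph{CSF}, 2022.

\bibitem{GRS} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM J. Comput.}, 41(6):1673--1693, 2012. arXiv:0811.2841, Theorem 3.1.

\bibitem{GS} M.~Gupte and M.~Sundararajan. Universally optimal privacy mechanisms for minimax agents. In \emph{PODS}, 2010. arXiv:1001.2767.

\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath. Extremal mechanisms for local differential privacy. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{KL} D.~Kifer and B.-R. Lin. Towards an axiomatization of statistical privacy and utility. In \emph{PODS}, 2010.

\bibitem{SY} I.~M. Schmutte and N.~Yoder. Information design for differential privacy. In \emph{EC}, 2022. arXiv:2202.05452.

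\bibitem{Z} Z.~Zhang. Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562, 2026.

\end{thebibliography}

\end{document}
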